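# Impurity, exclusivity and size neutrality of splitting criteria for classification trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Three properties of a splitting criterion are studied: being a decrease in impurity, preferring exclusive splits, and giving random splits of all sizes the same mean score. Criteria are defined for any number of classes. Among those that vanish when a split leaves the class proportions unchanged, the first two properties characterize entropy and the first and third characterize Gini, up to a constant factor. Among weighted sums of analytic class-by-class divergences, the last two characterize chi-squared.

The impurity form is then shown to have a polynomial cost in sample size. A split that keeps classes of total probability at least one half whole, and is uninformative on the rest, is compared with a random split. Each subnode holds at least a tenth of the $n$ objects. The chi-squared criterion chooses correctly, with probability tending to one, when there are up to $n^b$ classes and $b<3/2$. This exponent is optimal. Every other member of Shih's two families fails for every $b>1$. So does every fixed impurity that is uniformly curved in the frequent classes and is either a sum over classes, with arbitrary corrections for small counts, or concave with polynomial growth.

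*Keywords:* Classification tree, chi-squared statistic, exclusivity preference, impurity, sample complexity

## 1 Introduction

Most classification trees are grown with one of three criteria. Kass (1980) works with Pearson's chi-squared statistic, Breiman, Friedman, Olshen and Stone (1984) with the Gini index, and Quinlan (1993) with entropy. Taylor and Silverman (1993) ask that a criterion favor splits which keep classes whole, and observe that Gini does not. Shih (1999) expresses all three criteria through divergences and constructs two families, $C(\lambda)$ and $D(\lambda)$, whose members meet this requirement. These results describe how the criteria differ. They leave open whether the classical three have any special standing, and whether the choice can greatly affect the amount of data needed.

Another line of work concerns sampling error. Selection bias is studied in Loh and Shih (1997). The null means of the chi-squared and Gini criteria are found in Haldane (1940) and Dobra and Gehrke (2001). For problems with many classes, Nowozin (2012) replaces entropy by a bias-corrected estimate. In two-sample testing with $J$ categories, order $J^{2/3}$ observations are necessary and sufficient (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). Estimating entropy takes order $J/\log J$ (Valiant and Valiant, 2011). The last result does not limit impurity criteria in general, since an impurity need not estimate entropy or anything else.

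Three properties of a criterion are defined in Section 2. In Section 3 each pair of them is shown to single out one classical criterion, within a class of analytic weighted sums in the case of chi-squared. Section 4 considers the detection of a partly exclusive split among many classes. There chi-squared is the only member of either family to succeed with a sample polynomially smaller than the number of classes. Section 5 contains the main lower bounds. They show that no curved impurity can do the same if it is a sum over classes, or if it is concave with polynomial growth. Section 6 concludes.

## 2 Three properties of a criterion

A node is described by its vector of class counts, and any finite number of classes may occur. A split creates subnodes with nonzero count vectors $x$ and $y$. Write $|x|=\sum_jx_j$, $m=|x|$, $N=|x+y|$ and $\pi=m/N$. The class proportions are $\mathbf p=(x+y)/N$, $\mathbf p_L=x/|x|$ and $\mathbf p_R=y/|y|$. Sums over $j$ run over the classes present in the node. The letters $c$ and $K$ denote constants.

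A *criterion* is a real function $\Phi(x,y)$ that is unchanged when the subnodes are exchanged or the classes are relabeled. Larger values are preferred. It is *normalized* if $\Phi=0$ whenever $\mathbf p_L=\mathbf p_R$. A split is *exclusive* if $x_jy_j=0$ for all $j$.

**Definition 1**

1. $\Phi$ is an *impurity criterion* if $\Phi(x,y)=H(x+y)-H(x)-H(y)$ for some function $H$ that is unchanged by relabeling.
2. A normalized $\Phi$ has *exclusivity preference* if $\Phi\ge0$ and every exclusive split is best among the splits of the same node with the same subnode sizes.
3. $\Phi$ is *size neutral* if, at every node, its mean over all ways of sending $m$ objects left is the same for $m=1,\dots,N-1$.

The first property makes the total score of a tree depend only on its terminal nodes. The second is that of Taylor and Silverman (1993). The third says that a useless split gains nothing on average from being even or lopsided. It does not address the bias caused by unequal numbers of candidate splits.

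The entropy and Gini criteria have, respectively,

$$H(x)=|x|\log|x|-\sum_jx_j\log x_j,\qquad H(x)=|x|-\sum_jx_j^2/|x|.$$

The Gini criterion and Pearson's $X^2$ are the cases $w(p)=1$ and $w(p)=1/p$ of

$$\Phi_w=\frac{N}{m(N-m)}\sum_jw(p_j)(x_j-mp_j)^2.\tag{1}$$

Under a random split, $x_j$ has variance $m(N-m)p_j(1-p_j)/(N-1)$. Hence every $\Phi_w$ is size neutral.

**Definition 2** An *analytic weighted sum* is a criterion

$$\Phi=|x|\sum_jg(p_{jL},p_j)+|y|\sum_jg(p_{jR},p_j),$$

where $g$ is real analytic on $(0,1)^2$, the functions $g(0,\cdot)$ and $g(1,\cdot)$ are continuous on $(0,1)$, and $g(v,v)=0$.

For $\lambda>-1$, the choice $g(u,v)=u\{(u/v)^\lambda-1\}/\{\lambda(\lambda+1)\}$ gives $N\,C(\lambda)$. The second family of Shih (1999) is $D(\lambda)=\pi(1-\pi)C(\lambda)$. Entropy is the limit $\lambda=0$, and chi-squared is $\lambda=1$. Both have exclusivity preference (Shih, 1999, Theorem 1).

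## 3 Characterizations of the classical criteria

The first two theorems assume no regularity of any kind.

**Theorem 1** A normalized impurity criterion has exclusivity preference if and only if it is a nonnegative multiple of the entropy criterion.

**Proof.** Only necessity remains to be shown. Subtracting a multiple of $|x|$, assume that $H=0$ on single objects. Normalization gives $H(kx)=kH(x)$, so $H=0$ on pure nodes.

Consider a node with counts $(a,b,a+b,z)$, where $z$ lists any further classes. Sending the first two classes left and sending the third class left are exclusive splits of the same size. Their values agree, so

$$H(a,b,z)=H(a+b,z)+H(a,b).$$

This is the grouping axiom of Faddeev (1956). Let $f(k)$ be the value of $H$ on $k$ objects of different classes. Pooling such objects one at a time gives

$$H(x)=f(|x|)-\sum_jf(x_j).$$

For $l$ classes of $k$ objects each, this reads $kf(l)=f(kl)-lf(k)$. Thus $\ell(k)=f(k)/k$ satisfies $\ell(kl)=\ell(k)+\ell(l)$.

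A node with $k+1$ classes of $k$ objects can be divided into $k+1$ parts, each with $k$ objects of different classes. Since $\Phi\ge0$, we have $kf(k+1)\ge(k+1)f(k)$. So $\ell$ is nondecreasing. If $k^i\le2^r<k^{i+1}$, then $i\ell(k)\le r\ell(2)\le(i+1)\ell(k)$. Letting $r\to\infty$ gives $\ell(k)=c\log k$ with $c\ge0$. ∎

**Theorem 2** A normalized impurity criterion is size neutral if and only if it is a multiple of the Gini criterion.

**Proof.** As above, assume that $H=0$ on pure nodes. After subtracting a multiple of the Gini impurity, $H=0$ on all nodes with at most two objects.

Suppose that $H=0$ up to size $N-2$, where $N\ge4$. Compare $m=1$ with $m=2$ at any node of size $N$. It follows that $H$ has mean zero on a random subset of $N-1$ of its objects. Now draw the node from a multinomial distribution with parameter $\mathbf q$. Then

$$\sum_{|x|=N-1}H(x)\binom{N-1}{x}\prod_jq_j^{x_j}=0$$

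for every $\mathbf q$. This homogeneous polynomial vanishes identically, so $H=0$ at size $N-1$. Induction completes the proof. ∎

**Lemma 1** A size neutral analytic weighted sum has the form (1), with $w$ analytic on $(0,1)$.

**Proof.** Let $X$ be the number of objects sent left from a class of size $r$ by a random split of size $m$. The mean contribution of this class is

$$e_r(m)=E\left\{m\,g\Big(\frac Xm,\frac rN\Big)+(N-m)\,g\Big(\frac{r-X}{N-m},\frac rN\Big)\right\}.$$

A node with $N$ different classes shows that $e_1(m)$ is constant in $m$. A node with one class of size $r$ and $N-r$ singletons then shows the same for $e_r(m)$.

Fix a rational $p\ne1/2$ in $(0,1)$. Let $G(u)$ be $g(u,p)$ minus the quadratic that agrees with it at $u=0,1/2,1$. Quadratics contribute a constant to $e_r(m)$. Hence, whenever $r=pN$ is an integer and $N$ is large,

$$(N-m)\,E\,G\Big(p+\frac{mp-X}{N-m}\Big)$$

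has the same value for $m=1$ and $m=2$. With $G(p+z)=\sum a_kz^k$, this value is

$$(N-m)a_0+\sum_{k\ge2}a_k(N-m)^{1-k}E(mp-X)^k.$$

Letting $N\to\infty$ gives $a_0=0$. If $k\ge2$ is the first index with $a_k\ne0$, it also gives $\mu_k(1)=\mu_k(2)$, where $\mu_k(m)$ is the $k$th central moment of the binomial $(m,p)$ distribution.

For $p<1/2$ we have $\mu_i(1)>0$ for all $i\ge2$. Therefore

$$\mu_k(2)=\sum_i\binom ki\mu_i(1)\mu_{k-i}(1)\ge2\mu_k(1)>\mu_k(1),$$

a contradiction. The case $p>1/2$ follows by reflection.

Thus $G(u)=a_1(u-p)$ on $(0,1)$, and $G(1/2)=0$ gives $G=0$. By continuity in $p$, we obtain $g(u,p)=w(p)(u-p)^2+l(p)(u-p)$ for all $p\in(0,1)$. The linear term cancels in $\Phi$, and $w=g_{uu}/2$ is analytic. ∎

**Theorem 3** An analytic weighted sum is size neutral and has exclusivity preference if and only if it is a nonnegative multiple of the chi-squared criterion.

**Proof.** Apply Lemma 1 and put $W(p)=p^2w(p)$. If an exclusive split sends the set $S$ of classes left, then

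$$\frac\Phi N=\frac{1-\pi}{\pi}\sum_{j\in S}W(p_j)+\frac{\pi}{1-\pi}\sum_{j\notin S}W(p_j).$$

Take rational proportions $(a,b,a+b,1-2a-2b)$ with $a+b<1/2$. The sets $S=\{1,2\}$ and $S=\{3\}$ must give equal values, so $W(a+b)=W(a)+W(b)$. Hence $W(p)=cp$ on $(0,1/2)$, and by analyticity on $(0,1)$. Finally $c\ge0$ because $\Phi\ge0$. ∎

The entropy and Gini criteria are not proportional. By Theorems 1 and 2, the only normalized criterion with all three properties is zero. The following summary is obtained.

| | Impurity | Exclusivity preference | Size neutral |
|---|---|---|---|
| Entropy | yes | yes | no |
| Gini | yes | no | yes |
| Chi-squared | no | yes | yes |

**Remark.** Smoothness cannot replace analyticity in Theorem 3. For a class with $p_j>1/2$, an exclusive split maximizes $(x_j-mp_j)^2$ among splits of its size. So $w$ can be raised on $(1/2,1)$ without losing either property.

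## 4 Nodes with many classes

Suppose that a node of $n$ objects has two candidate splits. Split $A$ has $m$ objects on the left, with classes drawn independently from $\mathbf q_L$. It has $n-m$ objects on the right, drawn independently from $\mathbf q_R$. Split $B$ is *useless*: it sends left a uniformly random set of $m'$ objects, independently of the data. Throughout, $m$ and $m'$ lie in $[n/10,9n/10]$.

We call $A$ *partly exclusive with weight* $\varepsilon$ if every class has $q_{jL}=q_{jR}$ or $q_{jL}q_{jR}=0$, and the classes of the second kind have total probability $\varepsilon$ on each side.

**Definition 3** A criterion *handles $n^b$ classes* if $P\{\Phi(A)>\Phi(B)\}\to1$ as $n\to\infty$, uniformly over $m$, $m'$ and all partly exclusive $A$ with weight at least $1/2$ on at most $n^b$ classes.

For an even split, $X^2$ minus the number of classes present is the statistic of Chan et al. (2014). The next theorem adapts their rate to the comparison of splits of different sizes.

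**Theorem 4** Let $A$ be partly exclusive with weight $\varepsilon$ on at most $J$ classes. Let $B_1,\dots,B_M$ be useless splits, which may depend on each other. For $0<\delta<1$ put $L=\log(Mn/\delta)$. There is an absolute constant $K$ such that, if

$$n\ge K\max\{J^{2/3}L^{1/3}\varepsilon^{-4/3},\;L\varepsilon^{-2}\},$$

then $X^2(A)>\max_iX^2(B_i)$ with probability at least $1-\delta$. In particular, chi-squared handles $n^b$ classes for every $b<3/2$.

**Proof.** Let $N_j$ be the class totals and $J_0$ the number of classes present. For a split with left share $\pi$,

$$X^2=\sum_j\frac{(x_j-\pi N_j)^2}{N_j\pi(1-\pi)}.$$

Keep $\pi$ fixed in this formula, and let each object be placed left independently with probability $\pi$. Conditioning on the left size restores the model and multiplies probabilities by at most $n+1$. Each error term below can be taken to fail with probability at most $\delta/\{5M(n+1)\}$.

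Consider a useless split. Given the class totals, the terms are independent with mean one. By Hoeffding's lemma they are squares of uniformly sub-Gaussian variables. Bernstein's inequality gives

$$X^2(B_i)\le J_0+O(\sqrt{nL}).$$

For $A$, suppose that the exclusive classes contain $W$ objects from $J_1$ classes. By the same argument, the other classes contribute at least $J_0-J_1-O(\sqrt{nL})$. An object of an exclusive class contributes $(1-\pi)/\pi$ on the left and $\pi/(1-\pi)$ on the right, which averages to one. Hoeffding's inequality gives

$$X^2(A)\ge J_0+(W-J_1)-O(\sqrt{nL}).$$

An exclusive class of overall probability $q$ contributes $\psi(q)=nq-1+(1-q)^n$ to $E(W-J_1)$. The function $\psi$ is convex, and $\psi(q)\ge c\min\{nq,(nq)^2\}$. Hence

$$E(W-J_1)\ge J\psi(\varepsilon/J)\ge c\min\{n\varepsilon,\;n^2\varepsilon^2/J\}.$$

Changing one object changes $W-J_1$ by at most one, so its deviation is $O(\sqrt{nL})$ by the bounded differences inequality. For large $K$ the mean exceeds all the error terms. ∎

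The lower bounds use Poisson sampling. Suppose that the class counts are independent Poisson variables and that useless splits are made by tossing a coin for each object. Conditioning on the sizes gives the model above. So a criterion that handles $n^b$ classes also succeeds under Poisson sampling with total mean $t\to\infty$, provided the left shares are fixed in $[1/5,4/5]$ and there are $O(t^{b'})$ classes for some $b'<b$.

Two facts about total variation distance are needed.

**(P1)** Take independent, identically distributed classes, each nonempty with probability at most $\lambda$. The numbers of classes showing the various nonempty patterns are jointly within $\lambda$ of independent Poisson variables with the same means. This follows because a binomial $(a,\lambda)$ law is within $\lambda$ of the Poisson $(a\lambda)$ law (Barbour and Hall, 1984).

**(P2)** The Poisson $(\mu)$ and Poisson $(\mu')$ laws are within $|\mu-\mu'|\min\{1,\mu^{-1/2}\}$ of each other.

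The next proof uses the construction of Batu et al. (2013) and Valiant (2011).

**Theorem 5** No criterion handles $n^b$ classes for any $b>3/2$.

**Proof.** Choose $3/2<b'<\min\{b,2\}$ and $0<\eta<2b'-3$. Let $\lceil t^{1+\eta}\rceil$ common classes share a Poisson mean of $t/2$ equally. Let $\lceil t^{b'}\rceil$ exclusive classes on each side share another $t/2$ equally. All coins are fair. The pattern of a class is its $2\times2$ table of counts under $A$ and $B$.

Compare this with the experiment in which $A$ is also made by fair coins. The mean numbers of patterns with one object are the same. For patterns with two objects, the means are at least $ct^{1-\eta}$ and differ by $O(t^{2-b'})$. For larger patterns, they differ by $O(t^{3-2b'})$ in total. By (P1) and (P2), the two laws are at distance $o(1)$. In the second experiment $A$ and $B$ are exchangeable. So in the first, $P\{\Phi(A)>\Phi(B)\}\le1/2+o(1)$. ∎

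**Theorem 6** Let $b>1$. No $C(\lambda)$ with $\lambda\ne1$, and no $D(\lambda)$, handles $n^b$ classes.

**Proof.** Let $\mathbf q_L$ and $\mathbf q_R$ be uniform on disjoint sets of $\lfloor n^b/2\rfloor$ classes. All but $o_P(n)$ objects are alone in their class. A class contributes $O(p_j)$ to $C(\lambda)$, so both splits have $C(\lambda)=\rho(\pi)+o_P(1)$, where

$$\rho(\pi)=\frac{\pi^{1-\lambda}+(1-\pi)^{1-\lambda}-1}{\lambda(\lambda+1)}$$

and the limit is taken at $\lambda=0$. This is the value of an exclusive split found by Shih (1999).

For $\lambda\ne1$, the function $\rho$ is strictly convex or strictly concave. The analytic function $\pi(1-\pi)\rho(\pi)$ is positive and never constant. Indeed, as $\pi\to0$ it tends to zero if $\lambda<2$ and to infinity if $\lambda>2$, and it equals $\{1-\pi(1-\pi)\}/6$ if $\lambda=2$. In each case the sizes can be chosen so that $B$ wins with probability tending to one. ∎

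**Remark.** Theorem 4 is stated for partly exclusive splits because $X^2$ can be biased against other alternatives in sparse tables (Haberman, 1988). The restriction only strengthens the negative results.

## 5 Impurity criteria with many classes

One might hope to repair entropy by removing its bias, or to design a new impurity. We show that both approaches fail under mild conditions. One function $H$ must serve all nodes. It may use the size of the node to which it is applied, but not the size of the parent or the number of classes in the population.

**Definition 4** $H$ is *curved* if there are $\kappa>0$ and $K$ such that the following holds for all large $N$. Fix $|x|=N$ and all counts except $x_1$ and $x_2$. On the range $x_1,x_2\in[N/10,N/5]$, $H$ is within $K$ of a function of $x_1$ whose second differences are at most $-\kappa/N$.

This condition concerns only the exchange of objects between two frequent classes. It holds for Gini, entropy and the logarithm of the multinomial coefficient. It is preserved when each class receives a bounded correction depending on its own count and the node size. The estimate used by Nowozin (2012) is of this kind.

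**Lemma 2** Let $H$ be curved. Suppose that classes 1 and 2 have proportions in $[0.11,0.19]$ in a node of $n$ objects, and that $B$ is useless with left share in $[1/3,2/3]$. There is $c>0$ such that, for large $n$,

$$P\{|\Phi(B)-w|>1\}\ge c$$

for every $w$. Here $w$ may depend on how $B$ divides the other classes.

**Proof.** Condition on the division of the other classes. The left count $x_1$ is then hypergeometric. With probability tending to one, its standard deviation has order $\sqrt n$ and both subnodes are in the range of Definition 4.

On this range, $\Phi(B)$ is within $2K$ of a function of $x_1$ with second differences at least $\kappa/n$. Such a function has two monotone pieces and lies in an interval of bounded length at only $O(\sqrt n)$ points. The hypergeometric law is unimodal and asymptotically normal. So it gives any such set a probability bounded away from one. ∎

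Both proofs below show that success forces the rare classes to have a vanishing effect on the comparison. The noise of Lemma 2 then prevails.

### 5.1 Sums over classes

**Theorem 7** Let $H(x)=\sum_{j:x_j>0}h(x_j,|x|)$, where $h$ is any real function. If $H$ is curved, its criterion does not handle $n^b$ classes for any $b>1$.

**Proof.** Suppose that it does. Choose an integer $R\ge2$ so large that $\eta=1/(R-\frac12)$ satisfies $1+2\eta<b$. Write $(k)_r$ for the falling factorial. For $N\ge R$ there are numbers $c_r(N)$ with

$$h(k,N)=\sum_{r=1}^Rc_r(N)\frac{(k)_r}{(N)_r},\qquad1\le k\le R.$$

If $|x|=N$ and no count exceeds $R$, then $H(x)=\sum_rc_r(N)U_r$. Here $U_r=\sum_j(x_j)_r/(N)_r$, and $U_1=1$.

*Step 1: each $c_r$ is nearly affine.* For $s\in\{1,\dots,R\}$, let $s\lceil n^{1+\eta}\rceil$ common classes share probability $1/2$ equally, and call their probability $q$. On each side, let $\lceil n^{1+2\eta}\rceil$ exclusive classes share the other half equally. Some count exceeds $R$ with probability $O(n^{1-\eta R})=o(1)$.

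Fix $2\le r\le R$ and any of the four subnodes of $A$ and $B$. The part of $U_r$ due to common classes has mean $q^{r-1}/2$. Two sets of $r$ objects that overlap in $i\ge1$ objects lie in one common class with probability $q^{2r-i-1}/2$. So the variance divided by the squared mean is

$$O\Big(\sum_{i=1}^rn^{-i}q^{1-i}\Big)=O(n^{-\eta/2}).$$

The part due to exclusive classes has mean $O(n^{-\eta}q^{r-1})$. Hence, with probability tending to one,

$$|U_r-q^{r-1}/2|\le n^{-\eta/5}q^{r-1}$$

for all such $r$ and all four subnodes.

Let $A$ have sizes $N_1,N_2$ and let $B$ have sizes $N_3,N_4$. Put

$$\Delta_r=c_r(N_1)+c_r(N_2)-c_r(N_3)-c_r(N_4),$$

$$Z=\max_{2\le r\le R}\ \max_i\ n^{-(1+\eta)(r-1)}|c_r(N_i)|.$$

For large $n$, some outcome satisfies both the estimates above and $\Phi(A)>\Phi(B)$. The same is true with the sizes of $A$ and $B$ exchanged. Therefore

$$\Big|\Delta_1+\frac12\sum_{r=2}^Rq^{r-1}\Delta_r\Big|\le Kn^{-\eta/5}Z.$$

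Inside the absolute value is a polynomial of degree $R-1$ in $1/s$. Using its $R$ values, we obtain

$$n^{-(1+\eta)(r-1)}|\Delta_r|\le K'n^{-\eta/5}Z,\qquad2\le r\le R.\tag{2}$$

*Step 2: the coefficients grow slowly.* Define

$$M_r(n)=\max_{R\le N\le n}|c_r(N)|,\qquad W(n)=\max_{2\le r\le R}n^{-(1+\eta)(r-1)}M_r(n).$$

Fix an even integer $T$ with $5T^{-\eta}\le1/4$, and let $n$ be a large power of $T$. For $n<N\le Tn$ put $N'=\max\{N-n/2,\,n\}$. The pairs $(N,N'-n/2)$ and $(N',N-n/2)$ have the same sum. Their entries lie in $[n/2,Tn]$ and have ratio at most three.

By (2), the increment $c_r(N)-c_r(N-n/2)$ differs from the corresponding increment at $N'$ by at most

$$e_r=K_T\,n^{-\eta/5}\,n^{(1+\eta)(r-1)}W(Tn).$$

At most $2T$ such steps lead to $n$, so every increment has absolute value at most $2M_r(n)+2Te_r$. Adding at most $2T$ increments gives $M_r(Tn)\le5TM_r(n)+4T^2e_r$. Thus

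$$W(Tn)\le\tfrac14W(n)+O(n^{-\eta/5})W(Tn).$$

It follows that $W(n)\to0$ along the powers of $T$.

*Step 3: the frequent classes prevail.* Let all four subnodes have size $N$, a power of $T$. Let classes 1 and 2 be common, with probability $1/8$ each. On each side, let $\lceil N^{1+2\eta}\rceil$ exclusive classes share the rest equally.

By Step 2 and Markov's inequality, the terms with $r\ge2$ from the exclusive classes are $o_P(1)$. Their terms with $r=1$ have the same total under $A$ and $B$. Hence

$$\Phi(A)-\Phi(B)=F_A-F_B+o_P(1),$$

where $F_A$ and $F_B$ are the contributions of classes 1 and 2. These two variables are exchangeable. By Lemma 2, $P\{F_A<F_B-1\}\ge c/2-o(1)$. So $B$ wins with probability bounded away from zero, a contradiction. ∎

### 5.2 Concave impurities

We now drop the assumption that $H$ is a sum over classes. The proof uses moment matching, as in Valiant (2011). The *profile* of a sample lists the numbers of classes with $1,2,\dots$ objects.

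**Lemma 3** Consider independent Poisson class counts with means at most one, together with a Poisson $(\lambda_0)$ number of extra singleton classes. Let $\sigma$ be the sum of the distinct values among the class means. Let $P_r$ be the sum of the $r$th powers of all class means, with $\lambda_0$ added to $P_1$. The profiles of two such systems are within total variation distance

$$\sigma+\sigma'+K_R\Big(\sum_{r=1}^R|P_r-P_r'|+P_{R+1}+P'_{R+1}\Big).$$

**Proof.** By (P1), the first profile is within $\sigma$ of independent Poisson variables with the same means $\mu_k$, and likewise for the second. Expand $e^{-\lambda}\lambda^k/k!$ in powers of $\lambda$. For $k\le R$, the mean $\mu_k$ is a fixed linear combination of $P_1,\dots,P_R$, up to $O(P_{R+1})$. Also $\sum_{k>R}\mu_k\le P_{R+1}$. Apply (P2). ∎

**Theorem 8** Suppose that $H$ is curved and that

1. $\Phi\ge0$;
2. pooling two classes never increases $H$;
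3. $|H(x)|\le K|x|^K$ for some $K$.

Then its criterion does not handle $n^b$ classes for any $b>1$.

The first two conditions hold whenever $H(x)=|x|\,i(x/|x|)$ with $i$ symmetric and concave. The third holds if $|i|$ is bounded by a polynomial in the number of classes.

**Proof.** Suppose that the criterion handles $n^b$ classes. Choose an integer $R\ge2$ so large that $\eta=1/(R+\frac12)$ satisfies $1+3\eta<b$, and put $\nu=\eta/4$. Below, $t$ runs over the powers of two beyond a large $t_0$.

A population assigns a rate to each class. A sample of *length* $u$ has independent Poisson counts with means $u$ times the rates. We also allow *dust*, which has a total rate and whose objects all belong to different classes.

*Step 1: a population with classes at every scale.* Put $d_t=\lceil t^{1+3\eta}\rceil$. The *coarse classes* are $d_t$ classes of equal rate and total rate $3/4$. The *fine classes* are obtained by cutting each of them into 20 equal parts.

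Let $\delta_r$ be the $r$th power sum of the coarse rates minus that of the fine rates. Then $\delta_1=0$, and $\delta_r=O(t^{-(1+3\eta)(r-1)})$. The Vandermonde system

$$\sum_{s=1}^R\beta_s\,(st^{-1-\eta})^r=\delta_r,\qquad r=1,\dots,R,\tag{3}$$

therefore has a solution $\beta_s(t)=O(t^{1-\eta})$.

Let $Q_t=\lfloor t^{\eta/2}\rfloor$. For integers $0\le\theta_t\le Q_t$, define the population $\mathcal P(\theta)$ as follows.

- Classes 1 and 2 have rate $1/8$ each.
- Dust has rate $3/4$.
- For each $t$, *group $t$* has $\lfloor t+\theta_t\beta_s(t)\rfloor$ classes of rate $st^{-1-\eta}$, for $s=1,\dots,R$.

Take $t_0$ so large that these numbers are positive and the groups have total rate below $1/100$.

At stage $t$, the *light part* consists of the dust, group $t$, and the groups $t'>t^{1+3\eta}$. We replace it by finitely many classes. Delete the dust and the groups $t'>t^{1+3\eta}$, and insert the coarse classes. Then change the $R$ class numbers in group $t$ to restore the first $R$ power sums, up to rounding.

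The first power sum needs a correction of $O(t^{-\eta(1+3\eta)})$. For $r\ge2$ the correction is $O(t^{-(1+3\eta)(r-1)})$. By a system of the form (3), the class numbers change by $o(t)$, so they stay positive.

Call the resulting population $\mathcal C_t$. Let $\mathcal F_t$ be the same population with the fine classes in place of the coarse ones. In both, the inserted classes and group $t$ form the light part, and there are $O(t^{1+3\eta})$ classes in all.

Apply Lemma 3 to the light parts of samples of length $O(t)$. Here $\sigma$ and the rounding errors are $O(t^{-\eta})$, while $P_{R+1}=O(t^{-\eta/2})$. The remaining classes are unchanged. So, up to relabeling the light classes and total variation $O(t^{-\eta/2})$,

$$\mathcal C_t\text{ samples like }\mathcal P(\theta),\qquad\mathcal F_t\text{ samples like }\mathcal P(\theta)\text{ with }\theta_t\text{ lowered by one.}\tag{4}$$

The second statement follows from (3), for $\theta_t\ge1$. Both are uniform in $\theta$.

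*Step 2: choice of $\theta$.* For a sample $X$, let $X^\circ$ be obtained by putting each light object in a class of its own. Put $V(X)=H(X^\circ)-H(X)$.

Let $X$ be a sample from $\mathcal F_t$ of length $t$, $2t$, $3t$ or $4t$. Let $X^c$ be the sample from $\mathcal C_t$ obtained by pooling the fine classes. By condition 2, $V(X^c)\ge V(X)\ge0$. With $K$ as in condition 3, define

$$\Lambda(v)=\log(1+\min\{v,t^{K+1}\}),\qquad I_t=\Lambda(V(X^c))-\Lambda(V(X))\ge0.$$

Choose the $\theta_t$ independently and uniformly from $\{1,\dots,Q_t\}$. By (4), the average of $EI_t$ over $\theta_t$ telescopes, up to an error $O(t^{-\eta/2}\log t)$. Since $0\le\Lambda=O(\log t)$, this average is $O(t^{-\eta/2}\log t)$. Hence $\sum_tt^\nu EI_t$ is finite for almost every $\theta$.

Fix a $\theta$ for which this holds at all four lengths, and write $\mathcal P=\mathcal P(\theta)$. By condition 3, the truncation in $\Lambda$ is inactive with probability tending to one. Using $1-e^{-I_t}\le I_t$, we obtain

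$$0\le H(X)-H(X^c)=V(X^c)-V(X)\le\{1+V(X^c)\}\,O_P(t^{-\nu}).\tag{5}$$

*Step 3: the gain of a useless split bounds $V$.* Let $\Gamma_t=\Phi(Y,Y')$ for independent samples $Y,Y'$ of length $t$ from $\mathcal P$. Assume for some $a\ge0$ that

$$\Gamma_t=O_P(t^a).\tag{6}$$

Condition 3 gives this with $a=K$.

Take independent samples $Y_1,\dots,Y_R$ from $\mathcal P$, each of length $ut$, where $u\in\{1,2,3,4\}$. With probability tending to one, three things hold. No light class has more than $R$ objects in their union. Only $o(t)$ light objects share their class with another object. Each sample has at least $t/2$ light objects.

We can then deal the light objects again so that each sample keeps its size and receives no light class twice. First distribute the repeated classes, and then fill up with singletons. Up to relabeling, the new samples are $Y_1^\circ,\dots,Y_R^\circ$, and their union is unchanged. Condition 1 gives

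$$\sum_iV(Y_i)\le H\Big(\sum_iY_i\Big)-\sum_iH(Y_i).$$

Embed the union in a sample of length $2^kt$, where $2^k\ge4R$ is fixed. By condition 1, the right side is at most the total gain from dividing this sample into blocks of length $t$. Dividing by repeated halving expresses that gain as a sum of boundedly many copies of $\Gamma_t,\dots,\Gamma_{2^{k-1}t}$. So $V(Y_1)=O_P(t^a)$. By (4) and (5),

$$H(X)-H(X^c)=O_P(t^{a-\nu}).\tag{7}$$

*Step 4: useless splits have nearly equal values.* Take a sample of length $kt$ from $\mathcal F_t$, where $k\in\{4,5\}$. Let $\pi,\pi'\in\{1/k,\dots,(k-1)/k\}$.

Split $A$ sends left $20\pi$ of the 20 fine classes in each coarse class, and sends the others right. It sends each remaining object left with probability $\pi$. This split is partly exclusive with weight above $1/2$. Split $B$ sends every object left independently with probability $\pi'$. By our supposition, with probability tending to one,

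$$H(L_A)+H(R_A)<H(L_B)+H(R_B),$$

where $L$ and $R$ denote the subnodes.

Now pool the fine classes. The left side does not increase. By (7), the right side decreases by $O_P(t^{a-\nu})$. In the pooled sample, $A$ and $B$ are independent coin-tossing splits of a sample from $\mathcal C_t$. Exchanging $\pi$ and $\pi'$ gives the opposite inequality. By (4), two independent splits of this kind, applied to a sample of length $kt$ from $\mathcal P$, satisfy

$$\Phi(B)-\Phi(B')=O_P(t^{a-\nu}).\tag{8}$$

Comparison with a third, independent split shows that (8) also holds when $B$ and $B'$ depend on each other.

*Step 5: the gain of a useless split stays bounded.* Every impurity criterion satisfies

$$\Phi(Y,Z)-\Phi(X,Z)=\Phi(Y,X+Z)-\Phi(X,Y+Z).$$

Take independent samples from $\mathcal P$, with $X_1,X_2$ of length $t$ and $Y_1,Y_2$ of length $2t$. Apply the identity with $(X,Y,Z)=(X_1,Y_1,Y_2)$ and then with $(X_2,Y_2,X_1)$. The total lengths are $5t$ and $4t$, so (8) bounds both right sides. Adding the two equations gives

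$$\Phi(Y_1,Y_2)-\Phi(X_1,X_2)=O_P(t^{a-\nu}).\tag{9}$$

The two terms are independent copies of $\Gamma_{2t}$ and $\Gamma_t$. Let $\gamma_t$ be a median of $\Gamma_t$. With probability at least $1/4$, the first term is at least $\gamma_{2t}$ and the second is at most $\gamma_t$. So $\gamma_{2t}\le\gamma_t+O(t^{a-\nu})$. Conditioning (9) on the second event alone gives $\Gamma_{2t}\le\gamma_t+O_P(t^{a-\nu})$.

Summing over the powers of two shows that (6) holds with $a$ replaced by $\max\{a-\nu/2,0\}$. After finitely many repetitions of Steps 3 to 5, it holds with $a=0$. Then (8) says that two independent random halvings of a sample from $\mathcal P$ differ in value by $o_P(1)$. This contradicts Lemma 2. ∎

**Remark.** The exponent one in Theorems 7 and 8 is sharp. The entropy criterion is at most $X^2$, so it is $o_P(n)$ on a useless split when $J=o(n)$. On a partly exclusive split, each object of an exclusive class contributes at least $\log(10/9)$, and the other classes contribute nonnegative amounts. Thus entropy handles $n^b$ classes for every $b<1$.

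## 6 Conclusions

The entropy, Gini and chi-squared criteria correspond to the three ways of keeping two of three natural properties. The first two characterizations hold among all normalized criteria, and the third among analytic weighted sums.

The choice affects the sample size when classes are numerous. For partly exclusive splits of fixed weight that are not too lopsided, the chi-squared criterion needs about $J^{2/3}$ objects. No other member of the two families works with $J^a$ objects for any $a<1$. Neither does any curved impurity that is a sum over classes, or that is concave with polynomial growth. The step taken by Shih (1999), from impurities to divergences that involve the parent node, therefore gains something that these impurities cannot supply.

The sample size results are worst-case statements about a single node. Impurities outside the conditions of Theorems 7 and 8 are not covered.
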